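\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\def\QED{\hfill\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\allowdisplaybreaks

\begin{document}
\title{Private Information Delivery of Correlated Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private information delivery (PID), servers that share randomness and each store $M$ of $K$ messages send one message to a user, who must not learn its index. For independent messages and $M=1$, the capacity is known to be $1/K$. We study identically distributed messages from a correlated memoryless source, with vanishing error and leakage, and obtain three main results for $M=1$. First, for two messages and an arbitrary source, the capacity exceeds $1/2$ if and only if one of the two strong data processing constants between the messages exceeds $1/2$. Second, for dependent messages that are conditionally i.i.d.\ given a finite latent variable (with full support), one private message costs $\Theta(\log K)$ more per source letter than the entire dataset. Third, suppose each field is common to all messages with probability $\rho$ and is otherwise independent across messages. In the limit of long uniform fields, the capacity is $1/K$ if $\rho\le 1/K$. Above this threshold, it is $\frac{K-1}{K^2(1-\rho)}$ when $K^2\rho^{K-3}\le 1$, and $\frac{1+\rho}{4-2\rho}$ when $K=2$. This settles every fixed $\rho<1$ for all large $K$, and the remaining cases are determined within a factor of $e/(e-1)$.
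\end{abstract}

\section{Introduction}
A hospital keeps $K$ patient records on several servers and wants to release one record to an analyst, who should not learn whose record it is. The servers know which record is chosen. The difficulty is that the traffic can reveal where that record is stored. Sun \cite{PID} formulated this problem as private information delivery (PID). When each server stores $M$ messages, he showed that the capacity is at most $M/K$, with equality when there are enough servers. The case $M=1$ is the anonymous communication problem of \cite{Anon}. Its capacity $1/K$ is attained by splitting the message into additive shares, as in \cite{Chaum}. Coded storage is considered in \cite{Vaidya}.

These works assume independent messages, whereas records in one dataset typically have much in common. Correlation can act as a noisy form of replication, because a server that does not store the desired message still knows something about it. As replication raises the capacity from $1/K$ to $M/K$, it is natural to ask how much correlation raises it. Slepian--Wolf coding \cite{SW} does not answer this question. It gives the user all the messages, and he cannot then be told which one to keep.

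The following example shows that correlation can help. Let $W_1,W_2$ be uniform over $\mathbb{F}_2^7$, and let their difference be independent of $W_1$ and uniform over the $8$ words of weight at most one. Let ${\bf H}$ be the parity check matrix of the Hamming code. The servers share a uniform $z\in\mathbb{F}_2^3$ and a uniform word $e$ of weight at most one.
\begin{equation}
\begin{array}{|c|c|c|}\hline
 & \mbox{Server 1} & \mbox{Server 2}\\ \hline
\mbox{Storage} & W_1 & W_2\\ \hline
\mbox{Answer for $W_1$} & {\bf H}W_1+z & W_2,\quad z\\ \hline
\mbox{Answer for $W_2$} & z & W_2+e,\quad {\bf H}W_2+z\\ \hline
\end{array}
\end{equation}
In both cases the user sees a noisy copy of the desired message and two random shares of its syndrome, and he decodes in the same way. The rate is $7/13>1/2$. Note that when $W_2$ is desired, Server 2 corrupts its own message, in order to look as it does when it is helping. Thus the useless part of a helper's answer must be paid for even when no help is being given. We show that every scheme bears this cost. Weak correlation cannot make up for it, so a threshold appears.

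Our results for $M=1$ are as follows. For two messages and any source, we locate the threshold exactly: it is the point where a strong data processing constant reaches $1/2$ (Theorem \ref{thm:two}). For $K$ conditionally i.i.d.\ messages, we bound the threshold from both sides and, under full support, find the optimal download up to the constant in a $\log K$ term (Theorem \ref{thm:latent}). For records with long fields that follow a common template at unknown places, the threshold is exactly $1/K$, and we find the capacity above it when $K=2$ and when $K$ is large (Theorem \ref{thm:template}). The optimal schemes for this source spread each field over its own random set of servers. Parts of Theorems \ref{thm:latent} and \ref{thm:template} also cover $M\ge2$.

We are not aware of earlier work on PID with correlated messages; dependent messages in private information \emph{retrieval} are studied in \cite{Search}. We draw on source coding with a helper \cite{Wyner,AK}, the converse technique of the CEO problem \cite{CEO,CW}, and private simultaneous messages \cite{FKN,IK}.

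\bigskip
{\it Notation: $[1:K]=\{1,\dots,K\}$. A subscript $-k$ refers to all indices other than $k$. We write $U-X-Y$ for a Markov chain and $d_{\rm TV}$ for the total variation distance between the laws of two random variables. Logarithms are to base $q$, the size of the source alphabet.}

\section{Problem Statement}
Let $X_1,\dots,X_K$ be jointly distributed on an alphabet of size $q$, with equal marginals of entropy $H>0$. Take $L$ independent copies of $(X_1,\dots,X_K)$. The message $W_k=(W_{k,1},\dots,W_{k,L})$ consists of the $L$ copies of $X_k$, which we call its \emph{fields}.

Each of $N$ servers stores at most $M$ of the messages. The servers share a finite random variable $Z$, of unrestricted size, which is independent of the messages and is not given to the user. They also know the desired index $\theta$. When $\theta=k$, Server $n$ sends an answer $A_n^{[k]}$ of $D_n$ $q$-ary symbols, which is a function of its storage and $Z$. Write $A^{[k]}=(A_1^{[k]},\dots,A_N^{[k]})$. The user has one decoder $g$. As $L\to\infty$, we require for every $k$ that
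\begin{align}
&\mbox{[Correctness]} && \Pr\big(g(A^{[k]})\ne W_k\big)\to0,\label{corr}\\
&\mbox{[Privacy]} && d_{\rm TV}\big((A^{[k]},W_k),(A^{[1]},W_1)\big)\to0.\label{priv}
\end{align}
These are the asymptotic versions of the constraints in \cite{PID}. The optimal \emph{download cost} $D^*$ is the infimum of $\limsup\sum_nD_n/L$ over all storage designs and all such sequences of schemes. The \emph{capacity} is $C=H/D^*$. When $M=1$, servers holding the same message can be merged, so we take $N=K$ and let Server $k$ store $W_k$.

One operation is used throughout. Suppose each server in a set $\cB$ holds an element of a finite abelian group. The sum of these elements is \emph{shared by $\cB$} if each server sends its element plus a mask, where the masks are fresh and uniform subject to adding up to zero. The answers are then uniform given their sum, so they hide who contributed what. Sharing a compressed version of $W_\theta$ among $K$ servers shows that $C\ge1/K$.

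\section{Results}
The strength of the correlation will be measured by the \emph{strong data processing constant} \cite{AG,AGKN},
\begin{equation}
s(X\to Y)=\sup_{U-X-Y,\ I(U;X)>0}\frac{I(U;Y)}{I(U;X)},
\end{equation}
where an empty supremum is $0$. We begin with two messages.

\begin{theorem}\label{thm:two}
Let $K=2$ and $M=1$. For $\{j,k\}=\{1,2\}$, define $G_j=\sup_{U-X_j-X_k}\big[2I(U;X_k)-I(U;X_j)\big]$. For every source,
\begin{equation}
2H-G_1-G_2\ \le\ D^*\ \le\ 2H-\max(G_1,G_2).
\end{equation}
\end{theorem}

The proof appears in Section \ref{sec:two}. The saving due to correlation is thus known within a factor of $2$. Since $G_j\ge 0$, with equality exactly when $s(X_j\to X_k)\le1/2$, we obtain the threshold.

\begin{corollary}
For $K=2$ and $M=1$, we have $C=1/2$ if and only if both $s(X_1\to X_2)\le1/2$ and $s(X_2\to X_1)\le1/2$. If at least one of these inequalities holds, the bounds of Theorem \ref{thm:two} coincide.
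\end{corollary}

\begin{example}
For uniform bits that differ with probability $p\le 1/2$, both constants equal $(1-2p)^2$ \cite{AG}. Correlation helps if and only if $p<(2-\sqrt2)/4\approx0.146$. At $p=0.15$, downloading both messages takes about $1.61$ bits per field, while delivering one of them privately takes $2$.
\end{example}

Next, call the source a \emph{latent source} if $X_1,\dots,X_K$ are conditionally i.i.d.\ copies of $X$ given a finite random variable $\Lambda$. No server observes $\Lambda$.

\begin{theorem}\label{thm:latent}
Consider a latent source, and let $s'=s(X\to\Lambda)$ and $s''=s(\Lambda\to X)$.
\begin{enumerate}
\item[(a)] Let $M=1$. If $s(X_1\to X_2)>1/K$, then $C>1/K$. If $(K-1)s's''\le1-s'$, then $C=1/K$.
\item[(b)] For any $M$ and $N\ge\lceil K/M\rceil$, as $K/M\to\infty$,
\[
\tfrac KM H(X|\Lambda)\ \le\ D^*\ \le\ \tfrac KM H(X|\Lambda)+O\big(\log\tfrac KM\big).
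\]
\item[(c)] Let $M=1$. If $(\Lambda,X)$ has full support and $I(\Lambda;X)>0$, then $D^*=KH(X|\Lambda)+\Theta(\log K)$.
\end{enumerate}
The implied constants depend only on the law of $(\Lambda,X)$.
\end{theorem}

The proof appears in Section \ref{sec:latent}. The joint entropy $H(X_1,\dots,X_K)$ is $KH(X|\Lambda)+O(1)$. Under the conditions of (c), one private message therefore costs $\Theta(\log K)$ more than the entire dataset.

\begin{example}
Let $\Lambda$ be a uniform bit observed through binary symmetric channels, and let $r$ be the correlation coefficient of $X_1$ and $X_2$. Then $s'=s''=r$ and $s(X_1\to X_2)=r^2$. For $M=1$, correlation is useless if $r\le1/(\sqrt K+1)$, and it helps if $r>1/\sqrt K$.
\end{example}

Our exact capacity results concern the \emph{template source}. Fix $0<\rho<1$ and put $\eps=1-\rho$. With probability $\rho$ a field is \emph{common}, meaning that $X_1=\dots=X_K$ is one uniform symbol. With probability $\eps$ it is \emph{personal}, meaning that $X_1,\dots,X_K$ are independent and uniform. The servers are not told which fields are common. We study this source in the \emph{limit of long fields}: in the definition of $D^*$, the alphabet size $q$ also tends to infinity along the sequence of schemes, as fast as desired. Here $H=1$, so $C=1/D^*$. Define
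\begin{equation}
\psi(\mu)=K\Big(\mu+\frac{(1-\mu)\,\eps}{(K-1)\rho}\Big).
\end{equation}

\begin{theorem}\label{thm:template}
Consider the template source with $K\ge 2$ in the limit of long fields. Let $M=1$ in (a)--(d).
\begin{enumerate}
\item[(a)] If $\rho\le1/K$, then $C=1/K$.
\item[(b)] If $\rho>1/K$, then
\[
\psi\big(\max(\eps,1/K)\big)\ \le\ \frac1C\ \le\ \psi\Big(\frac1{1+\rho+\dots+\rho^{K-1}}\Big)\ <\ K.
\]
\item[(c)] If $\rho>1/K$ and $K^2\rho^{K-3}\le1$, then $\displaystyle C=\frac{K-1}{K^2(1-\rho)}$.
\item[(d)] If $K=2$ and $\rho>1/2$, then $\displaystyle C=\frac{1+\rho}{4-2\rho}$.
\item[(e)] If $M\ge2$ divides $K$ and $N\ge K/M$, then $\displaystyle C=\min\Big(1,\frac{M}{K(1-\rho)}\Big)$.
\end{enumerate}
\end{theorem}

The proof appears in Section \ref{sec:template}. In (b), the lower bound is tight in case (c) and the upper bound is tight in case (d).

{\it Remark: For $K\ge4$, parts (a) and (c) cover all $\rho$ outside an interval of length at most $2\ln K/(K-3)$ next to $1$. As $\psi(\mu)/\mu$ is decreasing, the ratio of the two bounds in (b) is at most the ratio of their arguments. This is at most $1/(1-\rho^K)$, and it is largest at $\eps=1/K$, where it is below $e/(e-1)$.}

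{\it Remark: The schemes for Theorems \ref{thm:two} and \ref{thm:latent} have zero leakage in (\ref{priv}). For the schemes of Theorem \ref{thm:template}(b)--(e), we prove only that the leakage vanishes.}

\section{Proof of Theorem \ref{thm:two}}\label{sec:two}
\subsection{Converse: $D^*\ge2H-G_1-G_2$}
In every converse we may assume $\sum_nD_n=O(L)$, so that $(A^{[k]},W_k)$ takes $q^{O(L)}$ values. By (\ref{priv}) and the continuity of entropy,
\begin{equation}
\mbox{the entropy of any function of $(A^{[k]},W_k)$ is the same for all $k$, up to $o(L)$.}\label{same}
\end{equation}
The error term is uniform in the function and in $q$. For $M=1$ and any $K$, define
\begin{equation}
a_k=I(W_k;A_{-k}^{[k]}),\qquad c_k=H(A_k^{[k]}\mid A_{-k}^{[k]},W_k).
\end{equation}
Here $a_k$ is the help that Server $k$ receives, and $c_k$ is the useless part of its answer. The first lemma says that Server $k$ must pay for $c_k$, and that $c_k$ is at least the waste that it produces when helping any other server.

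\begin{lemma}\label{lem:basic}
Let $M=1$. For all $k$ and all $j\ne k$,
\begin{align}
D_k&\ge LH-a_k+c_k+I(A_k^{[k]};A_{-k}^{[k]})-o(L),\label{b1}\\
c_j&\ge H(A_j^{[k]}\mid W_{-j},Z)-o(L).\label{b2}
\end{align}
\end{lemma}

{\it Proof:} We have
\[
D_k\ge H(A_k^{[k]})=I(A_k^{[k]};A_{-k}^{[k]})+I(A_k^{[k]};W_k\mid A_{-k}^{[k]})+c_k.
\]
By (\ref{corr}) and Fano's inequality, the middle term is $LH-a_k-o(L)$. This proves (\ref{b1}). By (\ref{same}), $c_j\ge H(A_j^{[k]}\mid A_{-j}^{[k]},W_k)-o(L)$. Both $A_{-j}^{[k]}$ and $W_k$ are functions of $(W_{-j},Z)$, which proves (\ref{b2}). \QED

The second lemma is the standard single-letterization step of \cite{Wyner,AK}.

\begin{lemma}\label{lem:single}
Let $(X^L,Y^L)$ be $L$ independent copies of $(X,Y)$, and let $V-X^L-Y^L$. There is a variable $U$ with $U-X-Y$, $I(V;X^L)=L\,I(U;X)$ and $I(V;Y^L)\le L\,I(U;Y)$. In particular, $I(V;Y^L)\le s(X\to Y)\,I(V;X^L)$.
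\end{lemma}

{\it Proof:} Take $U=(i,V,X^{i-1})$ with $i$ uniform on $[1:L]$, and let $(X,Y)$ be the $i$-th copy. Both claims follow from the chain rule, because $Y^{i-1}$ is independent of $V$ and the $i$-th copy given $X^{i-1}$. \QED

Now let $\{j,k\}=\{1,2\}$ and $V=(A_j^{[k]},Z)$, so that $V-W_j-W_k$. Then $a_k\le I(V;W_k)$, and (\ref{b2}) gives
\[
c_j+o(L)\ge H(A_j^{[k]}\mid W_k,Z)=I(V;W_j)-I(V;W_k).
\]
By Lemma \ref{lem:single}, $a_k-c_j\le LG_j+o(L)$. Adding (\ref{b1}) for $k=1,2$ yields
\[
D_1+D_2\ge2LH-(a_1-c_2)-(a_2-c_1)-o(L)\ge L(2H-G_1-G_2)-o(L).
\]

\subsection{Achievability: $D^*\le2H-\max(G_1,G_2)$}\label{sec:helper}
We give the scheme for any $K$, assuming that $(X_1,X_k)$ has the same law for all $k\ne1$. Fix $U-X_1-X_2$. By the Wyner--Ahlswede--K\"orner theorem \cite{Wyner,AK}, there are maps $f$ and $b$, of rates $I(U;X_1)+o(1)$ and $H(X_2|U)+o(1)$, such that $W_2$ can be recovered from $(f(W_1),b(W_2))$ with vanishing error probability.

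The index $b(W_\theta)$ is shared by all $K$ servers. In addition, Server 1 sends $f(\widetilde W)$. If $\theta\ne1$, it sets $\widetilde W=W_1$. If $\theta=1$, it generates $\widetilde W$ by passing $W_1$ through the channel $P_{X_1|X_2}$. As the marginals are equal, $(\widetilde W,W_\theta)$ has the law of $(W_1,W_2)$ for every $\theta$. So the scheme is correct and has zero leakage, and
\begin{equation}
D^*\le KH(X_2|U)+I(U;X_1)=KH-\big[K\,I(U;X_2)-I(U;X_1)\big].\label{helper}
\end{equation}
For $K=2$, either server can be the helper, and Theorem \ref{thm:two} follows.

\section{Proof of Theorem \ref{thm:latent}}\label{sec:latent}
Let $\Lambda^L=(\Lambda_1,\dots,\Lambda_L)$ be the latent sequence. When $M=1$, the answers are independent given $(\Lambda^L,Z)$. Further conditioning on $\Lambda^L$ in (\ref{b2}) gives
\begin{equation}
c_j\ge H(A_j^{[k]}\mid\Lambda^L,Z)-o(L),\qquad j\ne k.\label{b3}
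\end{equation}

\subsection{Part (a): The threshold}
The first claim follows from (\ref{helper}). For the second, fix $\theta=k$ and omit the superscript. By Lemma \ref{lem:single} and conditional independence,
\[
a_k\le I(A_{-k},Z;W_k)\le s''I(A_{-k};\Lambda^L\mid Z)\le s''\sum_{j\ne k}I(A_j;\Lambda^L\mid Z).
\]
Lemma \ref{lem:single} also gives $I(A_j;\Lambda^L\mid Z)\le s'H(A_j\mid Z)$, which is equivalent to $(1-s')I(A_j;\Lambda^L\mid Z)\le s'H(A_j\mid\Lambda^L,Z)$. Applying (\ref{b3}) and summing over $k$, we obtain
\begin{equation}
(1-s')\sum_ka_k\le(K-1)s's''\sum_kc_k+o(L).\label{ac}
\end{equation}
The hypothesis forces $s'<1$, since $s''=0$ implies $s'=0$. Hence $\sum_ka_k\le\sum_kc_k+o(L)$, and (\ref{b1}) gives $D^*\ge KH$.

\subsection{Part (b): The leading term}
The servers that store $W_k$ must together send at least $H(W_k\mid W_{-k},Z)-o(L)\ge LH(X|\Lambda)-o(L)$ symbols. As in \cite{PID}, summing over $k$ counts each server at most $M$ times. This gives the lower bound.

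For achievability, partition the messages among $\lceil K/M\rceil$ servers and fix $t\le K/2$. For $\tau\in[1:t]$, let $V_\tau=W_{2\tau}$ if $\theta\ne2\tau$, and $V_\tau=W_{2\tau-1}$ otherwise. The sequence $V_\tau$ is shared by the (at most two) servers that hold $W_{2\tau-1}$ and $W_{2\tau}$. A Slepian--Wolf bin index of $W_\theta$, designed for the side information $V_1,\dots,V_t$, is shared by all $\lceil K/M\rceil$ servers. The tuple $(W_\theta,V_1,\dots,V_t)$ consists of $t+1$ distinct messages, so its law does not depend on $\theta$ and there is no leakage. The cost is at most
\[
2t+\lceil K/M\rceil\big(H(X|\Lambda)+H(\Lambda\mid X_1,\dots,X_t)\big).
\]
We may merge values of $\Lambda$ that induce the same law of $X$. Then $\Lambda$ can be estimated from $t$ samples with exponentially small error probability, so the last entropy is exponentially small in $t$. Taking $t$ to be a large multiple of $\log(K/M)$ gives the upper bound.

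\subsection{Part (c): The term $\log K$ is necessary}
We combine Lemma \ref{lem:basic} with an argument of the type used for the CEO problem \cite{CEO,CW}. Let $\gamma>0$ be the smallest probability of a pair $(\lambda,x)$. Choose $\lambda,\lambda'$ with $P_{X|\lambda}\ne P_{X|\lambda'}$, and put
\[
\kappa=\min_Q\big[{\rm KL}(P_{X|\lambda}\|Q)+{\rm KL}(P_{X|\lambda'}\|Q)\big]>0.
\]
Fix $\theta=k$ and let $T_i=(Z,\Lambda_{-i})$. Given $\Lambda_{-i}$, the other fields of $W_k$ are independent of $(W_{k,i},A_{-k},Z)$. Therefore
\begin{equation}
LH-a_k\ge\sum_iH(W_{k,i}\mid A_{-k},T_i)=LH(X|\Lambda)+\sum_iI(W_{k,i};\Lambda_i\mid A_{-k},T_i).\label{ceo}
\end{equation}

Condition on a value of $T_i$, and under this conditioning put $r_i=\sum_{j\ne k}I(A_j;W_{j,i}\mid\Lambda_i)$. Let $P^j_x$ and $P^j_\lambda$ be the laws of $A_j$ given $W_{j,i}=x$ and given $\Lambda_i=\lambda$, respectively. By convexity,
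\[
{\rm KL}(P^j_\lambda\|P^j_{\lambda'})\le\sum_xP(x|\lambda)\,{\rm KL}(P^j_x\|P^j_{\lambda'})\le\gamma^{-1}I(A_j;W_{j,i}\mid\Lambda_i).
\]
The law $P_\lambda$ of $A_{-k}$ given $\Lambda_i=\lambda$ is the product of the $P^j_\lambda$, so ${\rm KL}(P_\lambda\|P_{\lambda'})\le r_i/\gamma$. Now write $I(W_{k,i};\Lambda_i\mid A_{-k})$ as an average of divergences and keep only the terms with $\Lambda_i\in\{\lambda,\lambda'\}$. This gives
\[
I(W_{k,i};\Lambda_i\mid A_{-k})\ge\gamma\kappa\sum_a\min\big(P_\lambda(a),P_{\lambda'}(a)\big)\ge\tfrac12\gamma\kappa\,q^{-r_i/\gamma}.
\]
The last step is the Bretagnolle--Huber inequality $\sum\min(P,P')\ge\frac12q^{-{\rm KL}(P\|P')}$ \cite[Lemma 2.6]{Tsybakov}.

Put $r=\sum_jc_j/L$. The fields of $W_j$ are independent given $(\Lambda^L,Z)$, so (\ref{b3}) implies $\sum_i\mathbb{E}\,r_i\le Lr+o(L)$. Apply Jensen's inequality in (\ref{ceo}), and sum (\ref{b1}) over $k$. We obtain
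\[
D^*\ge KH(X|\Lambda)+\min_{r\ge0}\big(r+\tfrac12K\gamma\kappa\,q^{-r/\gamma}\big)\ge KH(X|\Lambda)+\gamma\log K-O(1).
\]
Together with (b), this proves (c).

\section{Proof of Theorem \ref{thm:template}}\label{sec:template}
The template source is a latent source: let $\Lambda$ be the value of the field if it is common, and an erasure symbol if it is personal. Then $\Lambda$ is the output of an erasure channel with input $X_k$, for each $k$. Hence $s'=\rho$, $I(X;\Lambda)=\rho$, and $H(\Lambda)=\rho+o(1)$ as $q\to\infty$.

\subsection{Converse for (a), (b) and (c)}
Let $a=\sum_ka_k/(KL)$ and $c=\sum_kc_k/L$, and let $D=\sum_kD_k/L$. We omit $o(1)$ terms. Since $a_k\le I(W_k;\Lambda^L)$, we have $a\le\rho$. From (\ref{ac}) and $s''\le1$,
\begin{equation}
c\ge\frac{K\eps\,a}{(K-1)\rho}.\label{ca}
\end{equation}
So (\ref{b1}) gives $D\ge K(1-a)+c\ge\psi(1-a)$.

If $\rho\le1/K$, then $\psi$ is nonincreasing, so $D\ge\psi(1)=K$. This proves (a). If $\rho>1/K$, then $\psi$ is increasing, so
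\[
D\ge\psi(\eps)=\frac{K^2\eps}{K-1}.
\]
It remains to show that $D\ge\psi(1/K)$ in this case. This is immediate when $a\le1-1/K$. Otherwise, note that $H(A^{[1]})\ge L+H(A^{[1]}\mid W_1)-o(L)\ge L+\sum_kc_k-o(L)$, by the chain rule and (\ref{same}). Then (\ref{ca}) gives $D\ge1+c\ge1+\eps/\rho=\psi(1/K)$.

\subsection{Converse for (d)}
Let $K=2$ and $J=a_1+a_2-I(A_1^{[1]};A_2^{[1]})$. We use (\ref{same}) freely and omit $o(L)$ terms. From (\ref{b1}) and (\ref{ca}),
\begin{equation}
D_1+D_2\ge2L-J+c_1+c_2,\qquad J\le\frac\rho\eps(c_1+c_2).\label{j1}
\end{equation}
We need one more bound on $J$. Let $\mathcal T\subset[1:L]$ contain each index independently with probability $\rho$, independently of everything else. Define $E=I(A_1^{[k]};W_k\mid W_{k,\mathcal T},\mathcal T)$, which does not depend on $k$ by (\ref{same}). We evaluate $E$ for both values of $k$.

When $\theta=1$, the erasure pattern of $\Lambda^L$ is independent of $(A_1,W_1)$. So $I(A_1;W_1)=I(A_1;\Lambda^L)+E$. Also, $I(A_2;W_1)\le I(A_2;\Lambda^L)\le I(A_1;A_2)+H(\Lambda^L\mid A_1)$. Adding these relations gives $J\le H(\Lambda^L)+E=\rho L+E$.

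When $\theta=2$, we have
\begin{align*}
E&\le\eps\sum_iI(A_1;W_{2,i}\mid W_{2,-i})&&\mbox{(independent fields)}\\
&\le\eps\sum_iI(A_1;\Lambda_i\mid\Lambda_{-i},Z)&&\mbox{(data processing)}\\
&=\eps\rho\sum_iI(A_1;W_{1,i}\mid\Lambda_{-i},Z)=\rho\sum_iI(A_1;W_{1,i}\mid\Lambda^L,Z)&&\mbox{(erasure channel)}\\
&\le\rho\,H(A_1\mid\Lambda^L,Z)\le\rho\,c_1&&\mbox{(by (\ref{b3}))}.
\end{align*}
Thus $J\le\rho L+\rho c_1$. Averaging with the symmetric bound,
\begin{equation}
J\le\rho L+\frac\rho2(c_1+c_2).\label{j2}
\end{equation}
Combine the bounds on $J$ in (\ref{j1}) and (\ref{j2}) with weights $\omega$ and $1-\omega$, where $\omega=\frac{\eps(1+\eps)}{\rho(1+\rho)}<1$. The result is $J\le c_1+c_2+\frac{2(2\rho-1)}{1+\rho}L$. Hence
\[
D^*\ge\frac{4-2\rho}{1+\rho}=\psi\Big(\frac1{1+\rho}\Big),
\]
which matches the upper bound in (b).

\subsection{Achievability for (b), (c) and (d)}
\subsubsection{Example with $K=2$, $\rho=2/3$}
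We first describe the idea informally. The desired server sends $2L/5$ of its fields, chosen secretly. The other server sends its own copies of the remaining $3L/5$ fields. About $2L/5$ of these copies are right and $L/5$ are wrong. The wrong ones are repaired with $L/5$ parity symbols, which are shared by both servers. Finally, the desired server adds $L/5$ random symbols.

Each server now appears to send $2L/5$ fields, $L/5$ shares and $L/5$ useless symbols, so the rate is $5/8$. Two tasks remain. The symbols must be mixed so that the two roles cannot be told apart. The user must also learn how to decode, although neither server knows which copies are wrong. The general scheme does both.

\subsubsection{Plans and types}
Let $\theta=k$. The servers use $Z$ to draw i.i.d.\ \emph{plans} for the $L$ fields. The plan and the nature of a field determine its \emph{type}, a nonempty set of servers that will carry it. There are three kinds of plans, listed below. Here $\cC$ is a nonempty set of servers that does not contain $k$, and $j'\ne k$.
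\[
\begin{array}{|l|c|c|}\hline
\mbox{Plan}&\mbox{Type if common}&\mbox{Type if personal}\\ \hline
\mbox{direct}&\{k\}&\{k\}\\ \hline
\mbox{plain, with set $\cC$}&\cC&\cC\cup\{k\}\\ \hline
\mbox{switched, with set $\cC$ and partner $j'$}&\cC&\{k,j'\}\\ \hline
\end{array}
\]
We only use laws of plans that are symmetric in the $K-1$ other servers, and the laws for different $k$ differ only by relabeling. Such a law is \emph{balanced} if the probability $x_\cB$ of type $\cB$ depends only on $|\cB|$.

\begin{lemma}\label{lem:scheme}
Consider a balanced law. Let $\mu=\sum_{\cB\ni k}x_\cB$, let $\nu$ be the probability that a plan is not direct, and let $\beta$ be the probability that it is switched. In the limit of long fields,
\[
D^*\le K\Big(\mu+\max\Big(\frac{\eps\nu}{K-1},\,\beta\Big)\Big).
\]
\end{lemma}

We apply the lemma before proving it.

{\it Parts (b) and (d).} Choose $\cC\subset[1:K]\setminus\{k\}$ with probability $\eps^{|\cC|}\rho^{K-1-|\cC|}/(1-\rho^K)$ for each nonempty $\cC$, and use the plain plan. With the remaining probability $\eps\rho^{K-1}/(1-\rho^K)$, use the direct plan. Then $x_\cB=\eps^{|\cB|}\rho^{K-|\cB|}/(1-\rho^K)$ for all nonempty $\cB$, so the law is balanced. We have $\beta=0$, $\mu=\eps/(1-\rho^K)=1/(1+\rho+\dots+\rho^{K-1})$, and $\rho\nu=1-\mu$. The cost is $\psi(\mu)$, which is less than $\psi(1)=K$. The pairing of $\cC$ with $\cC\cup\{k\}$ is reminiscent of the retrieval scheme in \cite{PIR}.

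{\it Part (c).} To meet the converse, Server $k$ must carry only personal fields, so we use no direct plans. For $\beta\in[0,1)$, put
\[
y=\frac{\eps(1-\beta)}{\rho},\qquad \Sigma=(1+y)^{K-1}-1-(K-1)y.
\]
Choose $\cC$ with probability $y^{|\cC|}/\Sigma$ among the subsets of $[1:K]\setminus\{k\}$ of size at least $2$. Independently, make the plan switched with probability $\beta$, with a uniform partner, and plain otherwise. The types $\cB=\cC$ and $\cB=\cC\cup\{k\}$ have probability $\rho y^{|\cB|}/\Sigma$. Each type $\{k,j'\}$ has probability $\eps\beta/(K-1)$. So the law is balanced if $\eps\beta\Sigma=(K-1)\rho y^2$, which is equivalent to
\begin{equation}
\beta\big((1+y)^{K-1}-1\big)=(K-1)y.\label{balance}
\end{equation}
At $\beta=0$, the left side is smaller than the right side. At $\beta=\eps/(K-1)$, Bernoulli's inequality and $K^2\rho^{K-3}\le1$ give
\[
(1+y)^{K-1}=\Big(1-\frac{\eps^2}{K-1}\Big)^{K-1}\rho^{1-K}\ge(1-\eps^2)\rho^{1-K}\ge\rho^{2-K}\ge\frac{K^2}{\rho}.
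\]
There the left side of (\ref{balance}) is at least $(K+1)\eps/\rho$, which exceeds $(K-1)y$. By continuity, (\ref{balance}) has a solution with $\beta\le\eps/(K-1)$. Since $\mu=\eps$ and $\nu=1$, the cost is $K^2\eps/(K-1)$, as required.

\subsubsection{Proof of Lemma \ref{lem:scheme}}
Let $p\ge L^2$ be prime and $q=p^{m+1}$, with $m$ to be chosen last. Split each field $W_{j,i}$ into a \emph{label} $\ell_{j,i}\in\mathbb{F}_p$ and a \emph{packet} $w_{j,i}\in\mathbb{F}_p^m$.

\medskip
{\it Slots.} For each nonempty $\cB\subset[1:K]$, there is a slot of $\lceil x_\cB L\rceil$ packets, whose content is shared by $\cB$. The slot for $\cB=[1:K]$ has $\lceil L^{4/5}\rceil$ additional packets. Let $\cV$ be the $\mathbb{F}_p$-vector space with one coordinate for each packet in these slots. Let $\cV_\cB$ be the subspace of vectors supported on the slots $\cB'\supseteq\cB$. Server $j$ also has a slot of its own, with coordinate space $\cU_j$ of dimension
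\[
d=\Big\lceil\max\Big(\frac{\eps\nu}{K-1},\beta\Big)L+L^{2/3}\Big\rceil.
\]
Server $j$ can \emph{deposit} a packet $w$ along any vector $v\in\cU_j\oplus\cV_{\{j\}}$, that is, add $v\otimes w$ to the content of the slots. Let $Y$ be the total content. The transmitted packets determine $Y$ and are uniform given $Y$. Each server sends $\mu L+d+o(L)$ packets.

\medskip
{\it Encoding.} Let $\theta=k$. All random choices below are independent and are taken from $Z$.
\begin{enumerate}
\item If field $i$ is direct, Server $k$ deposits $w_{k,i}$ along a uniform $v_i\in\cV_{\{k\}}$.

\item Every other field is given a uniform \emph{helper} $j\in\cC$, and these fields are grouped by the pair $(j,\cC)$. For a group of probability $\pi>0$, reserve $\sigma=\lfloor\eps\pi L-L^{2/3}\rfloor$ coordinates of $\cU_j$. The reserved sets can be taken disjoint, because the groups with helper $j$ have total probability $\nu/(K-1)$. For field $i$ in the group, let $u_i=(1,i,\dots,i^{\sigma-1})$ in these coordinates. The helper deposits $w_{j,i}$ along $u_i+h_i$, where $h_i$ is uniform in $\cV_\cC$.

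\item If field $i$ is plain, Server $k$ deposits $w_{k,i}$ along a uniform $v_i\in\cV_{\cC\cup\{k\}}$.

\item If field $i$ is switched, take an unused unit vector $f_i\in\cU_k$, a uniform packet $z_i$, and a uniform $v_i\in\cV_{\{k,j'\}}$. Server $k$ deposits $w_{k,i}+z_i$ along $f_i$ and $\ell_{k,i}w_{k,i}$ along $v_i$. The partner deposits $\ell_{j',i}z_i$ along $v_i$. (Skip this step if no unit vector remains.)

\item Each unused coordinate of each $\cU_j$ receives a fresh uniform packet. For each $\cB$, draw $t_\cB$ uniformly from $[1:\lceil L^{3/4}\rceil]$. A member of $\cB$ deposits $t_\cB$ fresh uniform packets along independent uniform vectors of $\cV_\cB$.

\item Each Server $j$ draws a uniform linear map $\Gamma_j:\cU_j\to\cV_{\{j\}}$, applies it to the content of its own slot, and adds the result to the shared slots.
\end{enumerate}
Step 4 releases $w_{k,i}$ only if two labels differ. It is a variant of conditional disclosure of secrets \cite{GIKM}.

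Call the outcome \emph{good} if three conditions hold: the $K$ labels of every personal field are distinct; every group has between $\sigma$ and $\sigma+3L^{2/3}$ personal fields; and at most $d$ fields are switched. The first fails with probability at most $K^2L/p$. The other two hold with probability $1-o(1)$ by Chebyshev's inequality.

\medskip
{\it The header.} Call the following packets \emph{noise}: the helpers' packets at personal fields, the $z_i$, and the fresh packets of Step 5. Then
\[
Y=\sum_{i=1}^L\phi_i\otimes w_{k,i}+\sum(\mbox{noise vector})\otimes(\mbox{noise packet})
\]
for certain vectors $\phi_i$ and noise vectors. Given these vectors, the labels, the plans and the set of personal fields, all packets in this expression are independent and uniform. Let $\cN$ be the span of the noise vectors, and define the \emph{header}
\[
\Omega=\big(\cN,\ (\phi_i+\cN)_{i\in[1:L]},\ (\ell_{k,i})_{i\in[1:L]}\big).
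\]
Given $\Omega$ and $W_k$, the content $Y$ is uniform on the coset $\sum_i\phi_i\otimes w_{k,i}+\cN\otimes\mathbb{F}_p^m$.

On good outcomes, the labels show which fields are personal. So $\Omega$ agrees there with a fixed function of the servers' labels, the index $k$, and the random choices other than packets. We regard the last two as part of the input of Server 1. The domain of this function does not depend on $m$.

We now use the following theorem \cite{FKN,IK}. For every function of $K$ inputs from finite sets, $K$ parties with common randomness can each send one message, depending only on their own input and the randomness, so that the messages determine the value of the function and their joint law depends only on that value. The servers send $\Omega$ in this way. The length of these messages depends only on $K,L,p$. We take $m$ so large that each fits in one $q$-ary symbol. The download cost is then as claimed.

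\medskip
{\it Privacy.} On good outcomes, the law of the answers and $W_k$ given $\Omega$ does not depend on $k$. It is therefore enough to show that $\Omega$ is within $o(1)$ in total variation of the following \emph{ideal law}, in which $k$ does not appear.
\begin{quote}
The labels are uniform. The types $\cB_i$ are i.i.d.\ with law $(x_\cB)$, and $\phi_i$ is uniform in $\cV_{\cB_i}$. The space $\cN$ is spanned by the graphs of uniform linear maps $\cU_j\to\cV_{\{j\}}$, $j\in[1:K]$, together with $t_\cB$ uniform vectors of $\cV_\cB$ for each $\cB$, where $t_\cB$ is as in Step 5. All these choices are made independently.
\end{quote}
The actual types are i.i.d.\ with law $(x_\cB)$, and they are independent of the uniform labels of $W_k$. Now condition on the plans, the helpers, the set of personal fields and all labels, and suppose the outcome is good.

Consider the vectors before Step 6. In each group, call the first $\sigma$ personal fields \emph{pivots}. Their vectors $u_i$ form a Vandermonde basis of the reserved coordinates. Take the noise vectors $u_i+h_i$ of the pivots, the noise vectors $f_i+\ell_{j',i}v_i$ of the $z_i$, and the unit vectors filled in Step 5. Together they span the graphs of some linear maps $\Gamma_j^0:\cU_j\to\cV_{\{j\}}$, $j\in[1:K]$.

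Modulo these graphs, the vector $u_i+h_i$ of a field that is not a pivot is congruent to a vector $h_i'$, equal to $h_i$ minus a linear combination of the vectors $h$ of the pivots in its group. So the $h_i'$ are independent and uniform in their spaces $\cV_\cC$. Modulo the same graphs, $\phi_i$ is given by the following table.
\[
\begin{array}{|l|c|c|}\hline
\mbox{Plan}&\mbox{Common}&\mbox{Personal}\\ \hline
\mbox{direct}&v_i&v_i\\ \hline
\mbox{plain}&h_i'+v_i&v_i\\ \hline
\mbox{switched}&h_i'&(\ell_{k,i}-\ell_{j',i})\,v_i\\ \hline
\end{array}
\]
The last row uses $f_i+\ell_{k,i}v_i\equiv(\ell_{k,i}-\ell_{j',i})v_i$, where the scalar is zero exactly at common fields. Since $\cV_{\cC\cup\{k\}}\subset\cV_\cC$, every entry is uniform in $\cV_{\cB_i}$, and the entries are independent over $i$.

The remaining noise vectors are the random vectors of Step 5 and the $h_i'$ of the personal fields that are not pivots. They are independent of the entries of the table. The latter vectors have the same effect as increasing each $t_\cC$ by $O(L^{2/3})$, which changes its law by $O(L^{-1/12})$ in total variation. Finally, Step 6 fixes every vector of $\cV$ and replaces $\Gamma_j^0$ by $\Gamma_j^0+\Gamma_j$. These maps are uniform and independent of everything else. Hence $\Omega$ is within $o(1)$ of the ideal law, and (\ref{priv}) holds.

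\medskip
{\it Correctness.} The user reads the labels from $\Omega$. He can solve for the packets $w_{k,i}$ whenever the $\phi_i$ are linearly independent modulo $\cN$. It suffices to check this under the ideal law. The span of the graphs meets $\cV$ only in $0$. So it is enough that the $\phi_i$ and the $\sum_\cB t_\cB$ extra vectors are linearly independent in $\cV$.

With probability $1-o(1)$, at most $x_\cB L+2L^{3/4}$ of these vectors are drawn from $\cV_\cB$, for each $\cB$. Assign as many of them as possible to distinct coordinates of slot $\cB$, and assign the rest to distinct additional coordinates of slot $[1:K]$. There is room for large $L$. The minor on the assigned coordinates is a nonzero polynomial, of degree at most $2L$, in independent uniform elements of $\mathbb{F}_p$. By the Schwartz--Zippel lemma, it vanishes with probability at most $2L/p$. Hence (\ref{corr}) holds. \QED

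\subsection{Part (e): $M\ge2$}
Correctness gives $D^*\ge1$. The counting argument for Theorem \ref{thm:latent}(b) gives $D^*\ge\eps K/M$.

For achievability, partition the messages among $N_0=K/M$ servers and let $q\ge L^2$. Each server finds the personal fields by comparing two of its messages, and all servers succeed with probability $1-o(1)$. Put $\mu=\max(\eps,1/N_0)$. Fix a permutation-invariant law on the nonempty sets of servers with mean size $N_0\mu$.

Using $Z$, draw i.i.d.\ types $\cB_i$ from this law, coupled so that $\cB_i$ contains the server holding $W_\theta$ whenever field $i$ is personal. This is possible because $\mu\ge\eps$. Some member of $\cB_i$ then knows $W_{\theta,i}$, and this field is shared by $\cB_i$. The types are announced, at a cost of $o(L)$ symbols. They are independent of $W_\theta$ and their law does not depend on $\theta$, so the leakage vanishes. With probability $1-o(1)$, each server needs at most $\mu L+o(L)$ symbols. Thus $D^*\le N_0\mu=\max(1,\eps K/M)$.

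\section{Discussion}
Correlation plays a different role in PID than in distributed source coding, where any dependence lowers the sum rate. A helper's answer contains a part that is useless to the user, and privacy forces the server to send such a part for every desired index. This trade-off gives the threshold $1/2$ for two arbitrary messages. For the template source with long fields, it gives the threshold $1/K$ and, for large $K$, the exact capacity.

Several questions remain open. We have not determined the capacity for two messages over a fixed alphabet when both strong data processing constants exceed $1/2$. For the template source with $M=1$ and $K\ge3$, only the bounds in Theorem \ref{thm:template}(b) are available when $\rho>1/K$ and $K^2\rho^{K-3}>1$. Our schemes for this source send the header by a generic protocol, so they need very long fields, and it would be useful to know how short the fields can be. Finally, as in \cite{PID}, we have not limited the common randomness. Correlated messages may be able to supply part of it.

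\end{document}
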